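\documentclass[times,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Arb}{\mathbf A_{\mathrm{rb}}}
\newcommand{\Frb}{\mathbf F_{\mathrm{rb}}}
\newcommand{\wrb}{w_{\mathrm{rb}}}
\newcommand{\Lpop}{\mathcal L^{\mathrm{pop}}}
\newcommand{\Lemp}{\mathcal L^{m}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\begin{frontmatter}

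\title{A Short Convergence Proof for Reduced--Basis Deep Operator Learning
via Weak Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RB--DeepONet learns the reduced-basis (RB) coefficients of a parametric PDE by
minimizing a sampled residual. The main theorem of Wang and Lin states that its
predictions converge almost surely to the RB--Galerkin solution as first the
sample and then the network grow. Their argument relies on Rademacher
complexity, concentration, covering numbers and chaining. We give a short,
self-contained proof that replaces these tools by one passage to a weak limit.
The pseudo-dimension enters only through its definition, and the only
probabilistic input is a fourth-moment bound for a single function.
Symmetrization and the Sauer--Shelah lemma are not needed either. The proof
covers noncompact network classes, approximate minimizers, both residual losses
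and every sampling distribution. We also show by an example that the inner limit
in the original statement must in general be read as an upper limit.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many-query simulation calls for inexpensive surrogates of parametric PDEs.
Reduced basis methods supply a small trial space, and operator learning supplies
a fast map from the parameter to the coordinates in that space. The
RB--DeepONet of Wang and Lin \cite{WL} joins the two: its trunk is a fixed
reduced basis, and its branch is trained on the reduced residual at random
parameters. Its consistency is the main theorem of that work
\cite[Theorem~4.5]{WL}.

The difficulty in results of this kind is to show that the sampled loss
approaches the expected loss uniformly over the network class. Ko, Yun and Hong
\cite{KYH} treat Legendre--Galerkin networks by assuming that a Rademacher
complexity tends to zero. Related error analyses exist for finite element
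operator networks \cite{HKL} and reduced basis neural operators \cite{QDC}. Wang
and Lin start from bounded, possibly noncompact classes of finite
pseudo-dimension. They combine a Rademacher deviation inequality, a
covering-number theorem and Dudley's entropy integral.

The uniform law itself is classical \cite{VC,Pollard}. Its usual proof
symmetrizes with a second sample, counts patterns by the Sauer--Shelah lemma, and
applies an exponential inequality. Portier's recent elementary treatment
\cite{Portier} avoids entropy integrals and retains these three ingredients.
Adams and Nobel \cite{AN1,AN2} avoid symmetrization, and even allow ergodic
sampling. They construct successive splitting sets from weak limits and then
build a shattered set by induction.

For independent samples, a single weak limit turns out to be enough. We round
the network outputs to a grid and take limits of their level sets, measured both
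by the sampling distribution and by the empirical measure. If the two limits
differed, their tensor products would produce a shattered tuple. The ingredients
have clear precedents. Sets of realized patterns, together with a strong law for
powers of the empirical measure, appear in Talagrand's theory of stable classes
\cite{Talagrand}, as presented by Fremlin \cite[\S465]{Fremlin}. Lov\'asz and
Szegedy \cite[Claim~4.9]{LS} use a finite VC-type dimension to show that weak
limits of indicators are indicators. Rounding and two-label shattering are
standard in learning theory \cite{ABCH,Natarajan}. What we offer is the short
argument that combines these ideas, which we have not seen elsewhere.

This paper contributes the following.
\begin{itemize}
\item \textbf{A short proof}: The convergence theorem follows from two lemmas,
both proved here from basic measure theory. We invoke no lemma of \cite{WL} and
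no theorem on empirical processes.
\item \textbf{Full generality}: We assume no compactness, convexity or Lipschitz
bound for the network classes, and no uniqueness of minimizers.
\item \textbf{A precise statement}: Two points are implicit in
\cite[Theorem~4.5]{WL}: a bound on the target, and the meaning of the inner
limit. We make both explicit and show that neither can be avoided.
\end{itemize}

Section~\ref{sec:setting} fixes the notation and hypotheses.
Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:sharp}
shows that the statement is sharp, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}\label{sec:setting}

\subsection{Parametric PDEs and the RB approximation}

Let $\Omega$ be a bounded Lipschitz domain and $V_0\subset H^1(\Omega)$ the
space with homogeneous Dirichlet data. Let $\cD\subset\R^p$ be compact and let
$\rho$ be a Borel probability measure on $\cD$; in \cite{WL}, $\rho$ is uniform.
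After lifting the boundary data, the solution $w(\bk)\in V_0$ satisfies
\[
a(w(\bk),v;\bk)=\mathfrak F(\bk)[v]\qquad\forall v\in V_0 .
\]
We need only the following part of the setting of
\cite[Assumption~2.1 and Proposition~4.1]{WL}.

\begin{assumption}\label{ass:pde}
Each $a(\cdot,\cdot;\bk)$ is a symmetric coercive bilinear form on $V_0$, and
each $\mathfrak F(\bk)$ is linear. For fixed $u,v\in V_0$, the numbers
$a(u,v;\bk)$ and $\mathfrak F(\bk)[v]$ depend continuously on $\bk$.
\end{assumption}

Fix linearly independent trunk functions $\psi_1,\dots,\psi_N\in V_0$, write
$\Psi\bz:=\sum_i z_i\psi_i$, and set
\[
[\Arb(\bk)]_{ij}:=a(\psi_j,\psi_i;\bk),\qquad
[\Frb(\bk)]_i:=\mathfrak F(\bk)[\psi_i].
\]
The matrix $\Arb(\bk)$ is symmetric, positive definite and continuous in $\bk$.
By compactness, its eigenvalues lie in a fixed interval
$[\sigma_*,\sigma^*]\subset(0,\infty)$. The coefficient map
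$\bc_N:=\Arb^{-1}\Frb$ is continuous, and the RB--Galerkin solution is
$\wrb:=\Psi\bc_N$.

We write $\|\cdot\|_\rho$ for the norm of $L^2(\cD,\rho;\R^N)$ and $\|\cdot\|$
for that of $L^2(\cD,\rho;L^2(\Omega))$. Since $\Psi$ is injective on $\R^N$,
there are constants $c_\psi,C_\psi>0$ with
\begin{equation}\label{eq:lift}
c_\psi\|\bc\|_\rho\le\|\Psi\bc\|\le C_\psi\|\bc\|_\rho .
\end{equation}

\subsection{Network classes and training}

\begin{definition}[Pseudo-dimension]
A class $\mathcal F$ of real functions on $\cD$ \emph{shatters}
$(x_1,\dots,x_r)\in\cD^r$ if, for some thresholds $y_1,\dots,y_r$, the vectors
$(\one\{f(x_j)\ge y_j\})_{j\le r}$, $f\in\mathcal F$, exhaust $\{0,1\}^r$. Its
\emph{pseudo-dimension} is the supremum of the lengths of shattered tuples.
\end{definition}

The next hypothesis is \cite[Assumption~4.1]{WL}. Pseudo-dimension is defined
there for scalar classes, and we require it only of each output coordinate.

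\begin{assumption}\label{ass:nn}
The classes $\cN_1\subset\cN_2\subset\dots\subset C(\cD;\R^N)$ have three
properties.
\begin{enumerate}
\item \textbf{Boundedness:} For some $M_\infty>0$, all their members satisfy
$\sup_{\bk}\|\bc(\bk)\|_2\le M_\infty$.
\item \textbf{Density:} Every continuous map obeying this bound is a uniform
limit of members of $\bigcup_n\cN_n$.
\item \textbf{Finite pseudo-dimension:} Each class $\{c_i:\bc\in\cN_n\}$,
$1\le i\le N$, has pseudo-dimension at most $p_n<\infty$.
\end{enumerate}
\end{assumption}

Fix $s\in\{1,2\}$ and define the continuous function
\begin{equation}\label{eq:q}
\begin{aligned}
q(\bk,\bz)&:=\big\|\Arb(\bk)^{s/2-1}\big(\Arb(\bk)\bz-\Frb(\bk)\big)\big\|_2^2\\
&\phantom{:}=(\bz-\bc_N(\bk))^\top\Arb(\bk)^s(\bz-\bc_N(\bk)).
\end{aligned}
\end{equation}
The choice $s=1$ gives the preconditioned loss used for training in \cite{WL},
and $s=2$ gives the unweighted loss analyzed there. Let $\bk_1,\bk_2,\dots$ be
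independent with law $\rho$. We denote the sample size by $m$ ($N_s$ in
\cite{WL}) and put $\rho_m:=\frac1m\sum_{j\le m}\delta_{\bk_j}$. The population
and empirical losses are
\[
\Lpop(\bc):=\int q(\bk,\bc(\bk))\,d\rho,\qquad
\Lemp(\bc):=\int q(\bk,\bc(\bk))\,d\rho_m .
\]
A trained branch is any $\widehat\bc_{n,m}\in\cN_n$ such that
\begin{equation}\label{eq:erm}
\Lemp(\widehat\bc_{n,m})\le\inf_{\cN_n}\Lemp+\varepsilon_{n,m},
\qquad \lim_{m\to\infty}\varepsilon_{n,m}=0 .
\end{equation}
The prediction is $\widehat w_{n,m}:=\Psi\widehat\bc_{n,m}$. In this notation,
\cite[Theorem~4.5]{WL} asserts that
\begin{equation}\label{eq:printed}
\lim_{n\to\infty}\lim_{m\to\infty}\|\widehat w_{n,m}-\wrb\|=0
\qquad\text{almost surely.}
\end{equation}

\begin{remark}[Reading of the statement]\label{rem:reading}
The target must lie in the ball that the networks can reach:
\begin{equation}\label{eq:range}
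\|\bc_N(\bk)\|_2\le M_\infty\qquad\text{for $\rho$-a.e.\ }\bk .
\end{equation}
This is used tacitly in \cite[Theorem~4.1]{WL}. Moreover, the inner limit in
\eqref{eq:printed} need not exist, so in general it must be read as an upper
limit. Section~\ref{sec:sharp} proves both claims.
\end{remark}

\section{Convergence analysis of RB--DeepONet}\label{sec:analysis}

For finite nonnegative Borel measures on a compact metric space $K$, we write
$\mu_m\wto\mu$ if $\int\varphi\,d\mu_m\to\int\varphi\,d\mu$ for every
$\varphi\in C(K)$. We use three standard consequences of the Riesz,
Banach--Alaoglu and Stone--Weierstrass theorems.
\begin{itemize}
\item[(W1)] A sequence of bounded mass has a weakly convergent subsequence. Its
convergence can be tested on a countable dense subset of $C(K)$.
\item[(W2)] Weak limits preserve inequalities between measures.
\item[(W3)] A finite product of weakly convergent sequences converges weakly to
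the product of the limits.
\end{itemize}

\subsection{Convergence of the empirical loss}

We begin with a form of Hoeffding's strong law for $U$-statistics
\cite{Hoeffding}, proved by Cantelli's fourth-moment method. It concerns one
fixed set and involves no function class.

\begin{lemma}\label{lem:slln}
For $J\subset\{1,\dots,r\}$, let $\nu_m^J$ be the product measure on $\cD^r$
whose $j$-th factor is $\rho_m$ if $j\in J$ and $\rho$ otherwise. For each Borel
set $U\subset\cD^r$, almost surely
$\one_U\,\nu_m^J\wto\one_U\,\rho^{\otimes r}$. In particular,
$\rho_m\wto\rho$ almost surely.
\end{lemma}

\begin{proof}
By (W1), it suffices to show that
$X_m:=\int\varphi\,d\nu_m^J\to\int\varphi\,d\rho^{\otimes r}$ almost surely for
each bounded Borel function $\varphi$. After integrating out the variables
outside $J$ and subtracting a constant, we may assume that
\[
X_m=m^{-r}\sum_{j_1,\dots,j_r\le m}\varphi(\bk_{j_1},\dots,\bk_{j_r}),
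\qquad \int\varphi\,d\rho^{\otimes r}=0 .
\]
Expand $\mathbb E X_m^4$ as a sum over $4r$ indices. If these take at least
$4r-1$ distinct values, one of the four factors has $r$ distinct indices that
occur in no other factor. That factor is centered and independent of the others,
so the term vanishes. Only $O(m^{4r-2})$ terms remain, whence
$\mathbb E X_m^4=O(m^{-2})$. Thus $\sum_m X_m^4<\infty$, and so $X_m\to0$,
almost surely.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}[Uniform convergence]\label{lem:ulln}
Under Assumptions~\ref{ass:pde} and~\ref{ass:nn}, for each $n$, almost surely
\[
\Delta_{n,m}:=\sup_{\bc\in\cN_n}\big|\Lpop(\bc)-\Lemp(\bc)\big|
\longrightarrow0\qquad(m\to\infty).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rounding.}
Both losses are continuous on the separable space $C(\cD;\R^N)$, so we may
replace $\cN_n$ by a countable dense subset. For $h>0$, let
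$[\bc]:=h\lfloor\bc/h\rfloor$ componentwise. By boundedness, all the maps
$[\bc]$ take values in one finite set $\Lambda\subset h\mathbb Z^N$. Since $q$
is uniformly continuous on bounded sets, rounding changes $q(\bk,\bc(\bk))$ by
an amount that tends to zero with $h$, uniformly in $\bk$ and $\bc$. It
therefore suffices to prove, for each fixed $h\in\{1,\frac12,\frac13,\dots\}$,
that almost surely
\begin{equation}\label{eq:goal}
\sup_{\bc\in\cN_n}\Big|\sum_{\alpha\in\Lambda}
\int_{\{[\bc]=\alpha\}}q(\bk,\alpha)\,d(\rho-\rho_m)\Big|\longrightarrow0 .
\end{equation}

\emph{Step 2: every tuple misses a pattern.}
Put $r:=p_n+1$. For $\tau\in\Lambda^r$, the tuples on which some rounded network
shows the pattern $\tau$ form the Borel set
\[
U_\tau:=\bigcup_{\bc\in\cN_n}
\{[\bc]=\tau_1\}\times\dots\times\{[\bc]=\tau_r\}\subset\cD^r .
\]
Let $\alpha\ne\beta$ in $\Lambda$, say $\alpha_i<\beta_i$. Then $c_i<\beta_i$ on
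$\{[\bc]=\alpha\}$ and $c_i\ge\beta_i$ on $\{[\bc]=\beta\}$. The $i$-th
coordinate class shatters no $r$-tuple, so
\begin{equation}\label{eq:miss}
\bigcap_{\tau\in\{\alpha,\beta\}^r}U_\tau=\emptyset .
\end{equation}

\emph{Step 3: the weak limit.}
With probability one, $\rho_m\wto\rho$ and the conclusion of
Lemma~\ref{lem:slln} holds for all of the finitely many pairs $(U_\tau,J)$. Fix
such an outcome, and suppose that \eqref{eq:goal} fails. Along a subsequence,
there are then $\bc^m\in\cN_n$ for which the sum in \eqref{eq:goal} stays away
from zero. Write $E_\alpha^m:=\{[\bc^m]=\alpha\}$. By (W1), along a further
subsequence,
\begin{equation}\label{eq:limits}
\one_{E^m_\alpha}\,\rho\wto f_\alpha\,\rho,\qquad
\one_{E^m_\alpha}\,\rho_m\wto g_\alpha\,\rho\qquad(\alpha\in\Lambda).
\end{equation}
Indeed, the limit measures in each family add up to $\rho$. They therefore have
densities $f_\alpha,g_\alpha\ge0$ with
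$\sum_\alpha f_\alpha=\sum_\alpha g_\alpha=1$.

Take $\alpha\neq\beta$ and $\tau\in\{\alpha,\beta\}^r$, and let
$J:=\{j:\tau_j=\beta\}$. By the definition of $U_\tau$,
\[
\one_{E^m_{\tau_1}\times\dots\times E^m_{\tau_r}}\,\nu_m^J
\le\one_{U_\tau}\,\nu_m^J .
\]
The left side is a product of measures from \eqref{eq:limits}. We pass to the
limit by (W2), using (W3) on the left and Lemma~\ref{lem:slln} on the right.
Since $f_\alpha,g_\beta\le1$, we obtain, for $\rho^{\otimes r}$-a.e.\ $x$,
\[
\prod_{j=1}^r(f_\alpha g_\beta)(x_j)
\le\prod_{j\notin J}f_\alpha(x_j)\prod_{j\in J}g_\beta(x_j)
\le\one_{U_\tau}(x).
\]
The leftmost product does not depend on $\tau$, so it vanishes almost everywhere
by \eqref{eq:miss}. Its integral is $(\int f_\alpha g_\beta\,d\rho)^r$. Hence
$f_\alpha g_\beta=0$ a.e.\ whenever $\alpha\ne\beta$, and
\[
f_\alpha=f_\alpha\sum_\beta g_\beta=f_\alpha g_\alpha
=g_\alpha\sum_\beta f_\beta=g_\alpha\qquad\rho\text{-a.e.}
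\]
Testing \eqref{eq:limits} with the continuous functions $q(\cdot,\alpha)$ now
shows that the sum in \eqref{eq:goal}, evaluated at $\bc^m$, tends to zero. This
contradicts the choice of $\bc^m$.
\end{proof}

\subsection{Convergence to the RB solution}

It remains to make the usual comparison between the trained branch and an
arbitrary member of its class.

\begin{theorem}[Convergence of RB--DeepONet]\label{thm:main}
Let Assumptions~\ref{ass:pde} and~\ref{ass:nn} hold. With probability one, for
every $n$ and every choice of branches satisfying \eqref{eq:erm},
\begin{align}
\lim_{m\to\infty}\Lpop(\widehat\bc_{n,m})&=\inf_{\cN_n}\Lpop,\label{eq:risk}\\
\limsup_{m\to\infty}\|\widehat w_{n,m}-\wrb\|
&\le C_\psi\Big(\frac{\sigma^*}{\sigma_*}\Big)^{s/2}
\inf_{\bc\in\cN_n}\|\bc-\bc_N\|_\rho .\label{eq:cea}
\end{align}
Under the necessary condition \eqref{eq:range}, it follows that
\begin{equation}\label{eq:main}
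\lim_{n\to\infty}\limsup_{m\to\infty}\|\widehat w_{n,m}-\wrb\|=0
\qquad\text{almost surely.}
\end{equation}
In particular, \eqref{eq:printed} holds whenever its inner limits exist.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ulln}, almost surely $\Delta_{n,m}\to0$ for all $n$
simultaneously. From \eqref{eq:erm},
\[
\inf_{\cN_n}\Lpop\le\Lpop(\widehat\bc_{n,m})
\le\inf_{\cN_n}\Lpop+2\Delta_{n,m}+\varepsilon_{n,m},
\]
which gives \eqref{eq:risk}. By \eqref{eq:q},
\begin{equation}\label{eq:equiv}
\sigma_*^s\|\bc-\bc_N\|_\rho^2\le\Lpop(\bc)\le(\sigma^*)^s\|\bc-\bc_N\|_\rho^2 .
\end{equation}
Together with \eqref{eq:risk} and \eqref{eq:lift}, this gives \eqref{eq:cea}.
Under \eqref{eq:range}, $\bc_N$ agrees a.e.\ with its radial projection onto the
ball of radius $M_\infty$, which is continuous. By density and nestedness, the
right side of \eqref{eq:cea} tends to zero as $n\to\infty$.
\end{proof}

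\begin{remark}[Existence of the inner limit]\label{rem:inner}
By \eqref{eq:q} and \eqref{eq:equiv}, $\Lpop(\widehat\bc_{n,m})^{1/2}$ is the
error in an equivalent norm, namely the mean-square energy norm when $s=1$. In
that norm, \eqref{eq:risk} shows that both limits always exist.

The proof of \cite[Theorem~4.4]{WL} uses a population minimizer $\widehat\bc_n$
and, with $s=2$, the inequality
\begin{equation}\label{eq:growth}
\sigma_*^s\|\bc-\widehat\bc_n\|_\rho^2\le\Lpop(\bc)-\Lpop(\widehat\bc_n)
\qquad\forall\bc\in\cN_n .
\end{equation}
Whenever \eqref{eq:growth} is valid, \eqref{eq:risk} gives
$\|\widehat\bc_{n,m}-\widehat\bc_n\|_\rho\to0$. We then recover that theorem,
and \eqref{eq:printed} exactly as written. However, \eqref{eq:growth} does not
follow from Assumption~\ref{ass:nn}; see Section~\ref{sec:example}.
\end{remark}

\begin{remark}[Independently varying data]
The proof uses the PDE only through the continuity of $\Arb$ and $\Frb$ and the
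fact that $\Arb$ is symmetric positive definite. It therefore covers Case~II of
\cite{WL}, where $\bk$ is augmented by boundary and source coordinates. The
augmented input may have any distribution on a compact set.
\end{remark}

\subsection{Summary and comparison}

Table~\ref{tab:compare} lists what each route to the uniform law requires. The
first two routes also give finite-sample rates, and the third allows dependent
samples. The convergence theorem asks for neither. In addition, the symmetrization
and splitting-set results concern sets or scalar functions, so they need a
further step to reach a loss that couples $N$ outputs. In Lemma~\ref{lem:ulln},
the whole rounded output is a single label.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of four proofs of the uniform law.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}LLL@{}}
\toprule
Route & Use of the dimension & Probabilistic input\\
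\midrule
Wang--Lin \cite{WL} & Covering-number theorem, Lipschitz transfer
& Symmetrization, concentration, chaining\\[3pt]
Symmetrization \cite{VC,Pollard,Portier} & Sauer--Shelah lemma
& Second sample, random swaps, exponential bound\\[3pt]
Splitting sets \cite{AN1,AN2} & Successive weak limits, induction on joins,
dual shattering & Ergodic theorem\\[3pt]
This paper & The definition, in \eqref{eq:miss}, and one weak limit
& One fourth moment\\
\bottomrule
\end{tabularx}
\end{table}

\section{Sharpness of the statement}\label{sec:sharp}

This section justifies Remark~\ref{rem:reading}. It is not used in the proof of
Theorem~\ref{thm:main}.

\subsection{The bound on the target is necessary}

By \eqref{eq:lift}, every $\bc\in\bigcup_n\cN_n$ satisfies
\[
\|\Psi\bc-\wrb\|^2\ge c_\psi^2\int\big(\|\bc_N(\bk)\|_2-M_\infty\big)_+^2\,d\rho .
\]
If \eqref{eq:range} fails, the right side is a positive constant. Thus, under
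Assumptions~\ref{ass:pde} and~\ref{ass:nn}, convergence holds if and only if
\eqref{eq:range} does.

\subsection{Example: the inner limit need not exist}\label{sec:example}

Let $\Omega=(0,1)$, $V_0=H_0^1(\Omega)$ and $\cD=[0,1]$, with $\rho$ uniform.
Take $N=1$, $\psi_1(x)=\sqrt2\sin(\pi x)/\pi$, and
\[
a(u,v;k)=(1+k)^{1/s}\int_0^1u'v'\,dx,\qquad \mathfrak F(k)[v]=a(\psi_1,v;k).
\]
Then $\bc_N\equiv1$ and $q(k,z)=(1+k)(z-1)^2$. The functions $e_1(k):=k$ and
$e_2(k):=\sqrt{7/18}$ satisfy
\[
\Lpop(1+e_1/j)=\Lpop(1+e_2/j)=\frac{7}{12j^2},\qquad
\|e_1\|_\rho^2=\frac13\ne\frac7{18}=\|e_2\|_\rho^2 .
\]
Choose piecewise linear functions $\varphi_1,\varphi_2,\dots$, none identically
$1$, that form a dense subset of the closed ball of radius $M_\infty=2$ in
$C[0,1]$. Define
\[
\cN_n:=\Big\{1+\frac{e_1}j,\ 1+\frac{e_2}j:\ j\le n\Big\}
\cup\Big\{\varphi_j:\ j\le n,\ \Lpop(\varphi_j)>\frac7{12n^2}\Big\}.
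\]
These are finite, nested classes of ReLU networks bounded by $2$. Each
$\varphi_j$ eventually belongs to them because $\Lpop(\varphi_j)>0$. Hence
Assumption~\ref{ass:nn} holds.

The minimizers of $\Lpop$ over $\cN_n$ are exactly $1+e_1/n$ and $1+e_2/n$, so
\eqref{eq:growth} fails. By the strong law, almost surely every exact empirical
minimizer is one of these two for all large $m$. Their empirical losses differ
by
\[
\frac1{mn^2}\sum_{j=1}^m(1+k_j)\Big(k_j^2-\frac7{18}\Big).
\]
The sum is a random walk with bounded, centered, nonconstant steps. By the law
of the iterated logarithm, it almost surely takes each sign infinitely often.
Therefore $\|\widehat w_{n,m}-\wrb\|$ takes each of the two distinct values
$\|\psi_1\|_{L^2(\Omega)}\|e_i\|_\rho/n$, $i=1,2$, infinitely often. For every
$n$, the inner limit in \eqref{eq:printed} almost surely fails to exist, while
\eqref{eq:main} holds.

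\section{Conclusions and future work}\label{sec:conclusion}

We proved the convergence of RB--DeepONet from a fourth-moment bound and the
weak compactness of measures. Finite pseudo-dimension forbids some pattern on
every sufficiently long tuple, and this forces the empirical and population
limits of the rounded networks to coincide. The argument also yields the
quasi-optimality bound \eqref{eq:cea}. Like the theorem it proves, it is
asymptotic in the sample size: it does not reproduce the intermediate rate
$O(\sqrt{p_n/m})$ for $\Delta_{n,m}$ stated in \cite{WL}. Since
Lemma~\ref{lem:ulln} uses only the continuity of $q$, it applies equally to
continuous nonlinear residuals. Extending the theorem to nonlinear PDEs would
require a substitute for the stability estimate \eqref{eq:equiv}.

\end{document}
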